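# ANTIPHON CAPACITY AT LINEAR AND NEARLY LINEAR COST

Claude

*Autonomous unpublished manuscript*

The antiphon is a memory in which $s$ out of $M$ binary traces are superimposed on $N$ unreliable nodes. Whittle evaluated its capacity using a random network whose cost is exponential in $N$. We show that, for any memoryless node response and fixed $s$, every rate below this capacity is attained by a structured network whose excitation and inference need only $O(N)$ reliable gates, with average error probability at most $e^{-cN}$. For $s_0\le s\le cN/\log N$, every rate below the limiting Poisson capacity is attained with $N(\log s)^{O(1)}$ gates and average error probability at most $e^{-cN/s}$. The pattern is held as a list of $s$ addresses. The constants depend on the response and the rate, and in the first result on $s$.

## 1. The antiphon: Capacity and cost

An antiphon [Whittle (1991)] is specified by $M$ binary *traces* $a^{(j)}=(a_{j1},\dots,a_{jN})$. To store a pattern $S$ of $s$ indices, one gives the $k$th of $N$ sensory nodes the input

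$$u_k=\sum_{j\in S}a_{jk}.\tag{1}$$

The nodes respond independently, the $k$th with an output $y_k$ of law $p(\cdot|u_k)$. The pattern is inferred from the outputs, and the cycle begins again.

Let $C_s(\theta)$ be the mutual information between $u$ and $y$ when $u$ is binomial with parameters $s$ and $\theta$. Let $C_\infty(\lambda)$ be the same quantity when $u$ is Poisson with mean $\lambda$. Whittle's Theorem 2 identifies $C_s(\theta)$ as the capacity when the $a_{jk}$ are independent Bernoulli($\theta$) variables. We shall use its direct half in the following form.

**(W)** *Let $s$ be fixed, the output alphabet finite, and $\limsup sN^{-1}\log M<C_s(\theta)$. Then maximum likelihood recovers any given pattern with probability tending to 1, over the random network and the noise.*

That network is exponentially large. Whittle regards a capacity as genuine only if it can be realised at a cost of order $N$. He also asks how fast $s$ may grow if $C_\infty(\lambda)$ is to be attained, and suggests that his method reaches $s\approx N^{1/3}$. We take up both questions.

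The same model is studied as group testing, where the capacity for fixed $s$ goes back to Malyutov (1978). Information bounds for growing $s$ are given by Scarlett and Cevher (2017). Sharp thresholds are known for particular responses and designs [Chen and Scarlett (2024)], in some cases with algorithms polynomial in $M$ [Coja-Oghlan et al. (2024, 2026)]. Decoding time $O(s\log M)$ is known for the noiseless OR response, with the loss of a constant factor in rate [Cheraghchi and Nakos (2020), Price and Scarlett (2020)]. In multiple-access communication, capacity is approached without coordination of the senders by Cao and Yeh (2007) and, for a Gaussian channel with a common codebook, by Fengler, Jung and Caire (2020).

Closest to our purpose are the linear-time codes. Concatenation [Forney (1966)] with the codes of Spielman (1996) treats $s=1$ in linear time on a random-access machine; see also Barg and Zémor (2002). For $s>1$ one must also separate the superimposed messages. Guruswami and Indyk (2004) and Hemenway and Wootters (2015) do this in linear time, the latter at rates near 1, from lists which may be erased but not wrong. These algorithms use data-dependent access to memory, whereas a neural net has fixed wiring. We know of no published construction which attains $C_s(\theta)$ for $s>1$ with fixed wiring of linear size.

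## 2. Reliability and size

We take $M=2^m$ and identify an index with its $m$-bit *address*. A *circuit* is a feedforward net of two-input Boolean gates, and its size is the number of its inputs and gates. Each gate can be replaced by a bounded number of threshold neurons. The gates are reliable, as are the processing nodes in Whittle's model.

A *realisation* of a network is a pair of circuits. The first maps a list of addresses, in any order, to the inputs (1). The second maps the outputs to a list of addresses. The *cost* is their total size. The *rate* is $N^{-1}\log\binom Ms$, and $P_e$ is the probability that a uniformly chosen pattern is not recovered exactly. Such a pattern survives $T$ cycles with probability at least $1-TP_e$.

Mutual information is the supremum of its values over finite partitions of the output space. For a rate strictly below capacity we may therefore fix a finite partition and let the circuit read only the class of each output. From now on the output alphabet is finite. Sections 3–8 assume nothing else about the response.

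Theorem 1 (Section 7) attains any rate below $C_s(\theta)$, for fixed $s$, at cost $O(N)$ and with $P_e\le e^{-cN}$. Theorem 2 (Section 8) attains any rate below $C_\infty(\lambda)$, for $s_0\le s\le cN/\log N$, at cost $N(\log s)^{O(1)}$ and with $P_e\le e^{-cN/s}$. The networks are assembled from small random ones, so their entries are not independent. The constants are very large.

Sections 3–5 supply an auxiliary code for a single message, with full proofs. Section 6 shows how superimposed messages can be separated at linear cost.

## 3. An expanding group

Let $\mathbb G=\mathbb Z^3\rtimes SL_3(\mathbb Z)$, with product $(v,A)(v',A')=(v+Av',AA')$. This group has Kazhdan's property (T), so its finite quotients have a uniform spectral gap [Bekka, de la Harpe and Valette (2008), Sections 1.7 and 6.1]. Taking a power of a lazy random walk, we obtain a symmetric generating list $\mathcal A$ of $d$ elements, including the identity, with the following property. For every homomorphism of $\mathbb G$ onto a finite group $G$, the operator

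$$Pf(g)=d^{-1}\sum_{a\in\mathcal A}f(ag)$$

has $\ell^2$ norm at most $\frac12$ on functions of mean zero. The same holds with $ga$ for $ag$, and $P$ will denote either operator. A *word* is a finite sequence from $\mathcal A$. Words may be padded with the identity.

If $X\subset G$ has density $|X|/|G|\le4^{-r}$, then separating the mean of $1_X$ gives

$$\|P^r1_X\|_2^2\le2\cdot4^{-r}|X|,\qquad \#\{P^r1_X>\eta\}\le2\cdot4^{-r}\eta^{-2}|X|.\tag{2}$$

Let $\Gamma$ be the reduction of $\mathbb G$ modulo $2^L$. Its elements are called *sites*. Their number is $n=168\cdot2^{11L-8}<2^{11L}$, and such values of $n$ are called *admissible*.

For $0\le q\le L$, form $G_q$ from $\Gamma$ by reducing $v$ modulo $2^{L-q}$, so that $|G_q|=8^{-q}n$. Continue with $G_{L+i}=SL_3(\mathbb Z/2^{L-i})$. Each map $G_q\to G_{q+1}$ has a kernel of order between 8 and 256, and $G_{2L}$ is trivial.

The first lemma uses the peeling argument of Pippenger (1996), passing to a smaller group after every step. Compare the compaction circuits of Asharov, Lin and Shi (2020).

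**LEMMA 1.** *Let $0<\eta<1$, $2^r\ge8/\eta$ and $D=d^r$. Given $W\subset G_q$ of density at most $4^{-r}$, a circuit of size $D^{O(1)}|G_q|$ can mark some pairs $(w,\beta)\in W\times\mathcal A^r$ as open, so that*

*(i) each $w\in W$ is in at least $(1-\eta)D$ open pairs;*

*(ii) each $v\in G_q$ equals $w\beta$ for at most $\eta D$ open pairs.*

*The same holds with $\beta w$ for $w\beta$.*

**PROOF.** Let $Z$ consist of the $v$ for which $v\beta^{-1}\in W$ for more than $\eta D$ words $\beta$. Let $W'$ consist of the $w\in W$ for which $w\beta\in Z$ for more than $\eta D$ words. Two applications of (2) give $|W'|\le|W|/256$. The image of $W'$ in $G_{q+1}$ thus has density at most $4^{-r}$, and we treat it recursively. In the trivial group the set is empty.

For $w\in W\setminus W'$, open $(w,\beta)$ if $w\beta\notin Z$. For $w\in W'$, open it if its image is open. Then (i) holds, and (ii) holds outside $Z$. The open pairs ending at a given $v\in Z$ have distinct words and project to open pairs ending at the image of $v$. So (ii) holds on $Z$ by induction. Each stage costs $D^{O(1)}$ gates per group element, and the orders of the groups decrease geometrically. □

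## 4. Calculation with sparse arrays

Iterative error correction takes about $\log n$ rounds, in which the errors become steadily sparser. We shall make the later rounds correspondingly cheap.

At *level* $q$, where $1\le q\le L$, put

$$\nu=\lceil\sqrt q\,\rceil,\qquad\Lambda=8^q2^{-\nu}.$$

The elements of $G_q$ are called *cells*. Each has a buffer for $O(\Lambda)$ records of $O(q)$ bits, padded with blanks. A circuit is *light* if it has $q^{O(1)}\Lambda$ gates per cell, that is, size $q^{O(1)}2^{-\nu}n$. Implied constants never depend on $q$ or $L$. A bounded number of light circuits at each level have total size

$$n\sum_qq^{O(1)}2^{-\sqrt q}=O(n).\tag{3}$$

Sorting the buffers is light, since $b$ records can be sorted with $O(b\log^2b)$ comparators [Batcher (1968)]. So is a scan which ranks or adds records with equal labels. All the records of a cell can consult a table of $2^{O(\nu)}$ entries by being sorted together with it and scanned. Any further work of $2^{O(\nu)}$ gates per cell is also light.

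We next move records between cells. As in Valiant (1982), congestion is avoided by a detour. Here the detour is made by right multiplication, which commutes with the required left multiplication.

**LEMMA 2.** *Fix a positive integer $c$ and let $q$ be sufficiently large. Suppose each record carries a word $\gamma$ of length $c\nu$, and must go from its cell $h$ to $\gamma h$. Suppose no cell is the origin, or the destination, of more than $c\Lambda$ records, and the occupied cells have density at most $2^{-q}$. Then a light circuit delivers all the records.*

**PROOF.** Put $l=c\nu$. Let $W$ consist of all $\gamma h$ with $h$ occupied and $\gamma\in\mathcal A^l$. Apply Lemma 1 with $\eta=1/(2(l+1)d^l)$ and $r=O(\nu)$. Its hypothesis holds because $d^l2^{-q}\le4^{-r}$ for large $q$.

A pair $(h,\gamma)$ defines a path $h=w_0,\dots,w_l=\gamma h$ in $W$. For at least $D/2$ words $\beta$, all the pairs $(w_i,\beta)$ are open. Deal the $b(h,\gamma)$ records of this type cyclically among those words, so that each word gets at most $2b(h,\gamma)/D+1$. Move all records simultaneously, one letter at a time, along the routes

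$$h\longrightarrow h\beta\longrightarrow\gamma h\beta\longrightarrow\gamma h.$$

Consider one cell at one instant. On the first leg, $\beta$ determines the origin of a record in that cell. Summing over $\gamma$ and then over $\beta$ bounds the load by $2c\Lambda+d^lD$. On the third leg $\beta$ determines the destination, and the same bound holds. On the second leg at most $\eta D$ words $\beta$ can occur, by Lemma 1(ii), and $(\beta,\gamma)$ determines the origin. The load is then at most

$$\eta Dd^l(2c\Lambda/D+1)\le c\Lambda+D.$$

Since $d^lD=2^{O(\nu)}$, every load is $O(\Lambda)$.

The dealing is done by ranking and consulting tables. In each of the $O(\nu)$ moves, a cell copies the buffers of its $2d$ neighbours, blanks the records not sent to it, and sorts the rest into its own buffer. All this is light. □

An *array* is a function from $\Gamma$ to a binary vector space of bounded dimension. It is *sparse* at level $q$ if it has $O(2^{-12q}n)$ nonzero sites. A *local map* sends $z$ to the array $g\mapsto\sum_i\psi_i(z(\beta_ig))$, where the finitely many words $\beta_i$ and maps $\psi_i$ are fixed and $\psi_i(0)=0$.

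A site is specified by its *home*, which is its image in $G_q$, and its *offset* $x\in\{0,\dots,2^q-1\}^3$, formed from the top $q$ binary digits of $v$. A record $(\gamma,x,z)$ in cell $h$ stands for the value $z$ at the site with home $\gamma h$ and offset $x$. A collection of records represents the sum of these contributions. The representation is *tidy* if it consists of exactly one record for each nonzero site, its words have length $\nu+3$, and no cell holds more than $3\Lambda$ records.

**LEMMA 3.** *Let $q$ be sufficiently large. From tidy representations of sparse arrays, light circuits produce tidy representations of (i) the sum of two arrays, (ii) the image under a fixed local map, and (iii) the same array at an adjacent level.*

**PROOF.** We first produce a representation which need not be tidy. For (i), join the buffers.

For (ii), replace each record by one record for each $i$, with word $\beta_i^{-1}\gamma$ and value $\psi_i(z)$. Its offset is $Ax+x_0$ modulo $2^q$, where $A$ is the matrix part of $\beta_i^{-1}$. The carry $x_0$ depends only on $i$ and the old home, so it can be read from a table indexed by $\gamma$.

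For (iii), pass to level $q+1$ by merging cells in eights and transferring one digit of each coordinate from the home to the offset. To pass to level $q-1$, transfer the digits the other way, and put the record in the unique cell $h'$ above $h$ for which $\gamma h'$ is its new home. Tables of size $2^{O(\nu)}$ again suffice.

In every case we now have $O(2^{-12q}n)$ records with words of length $O(\nu)$. There are $O(\Lambda)$ in each cell and $O(1)$ for each site. The set $W$ of their homes has density $O(2^{-9q})$, and is found by letting each cell tabulate the words which occur in it.

Apply the left-hand version of Lemma 1 to $W$, with $\eta=2^{-\nu}$ and $r=\nu+3$. For each $w\in W$, deal its $8^q$ offsets cyclically among its open words $\alpha$, and assign the corresponding sites to the cells $\alpha w$. The number of sites assigned to any cell is at most

$$\eta D(2\cdot8^q/D+1)\le2\Lambda+D\le3\Lambda.$$

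Each record finds its $\alpha$ from tables and its offset. Lemma 2 delivers it along $\alpha\gamma$, and its word is replaced by $\alpha^{-1}$. Records for the same site now have the same cell, word and offset. Sort them, add their values, and discard zeros. □

## 5. Correction of a single message

We apply this calculus to the expander decoding algorithm of Zémor (2001).

**LEMMA 4.** *For each $\varepsilon>0$ there is $\delta>0$ with the following property. For every $m$ there is a linear map $H:\mathbb F_2^m\to\mathbb F_2^{\lfloor\varepsilon m\rfloor}$ such that circuits of size $O(m)$ compute $H$, and recover $z$ from $Hz$ whenever $z$ has weight at most $\delta m$.*

**PROOF.** Bounded $m$ is covered by making $\delta m<1$. By padding, and dividing $\varepsilon$ by $2^{11}$, it suffices to treat $m=nD$, with $n$ large and admissible and $D=d^r$ a constant of our choice.

By the Varshamov bound there is $\eta>0$ such that, for all large $D$, some linear map $h:\mathbb F_2^D\to\mathbb F_2^{\lfloor\varepsilon D/2\rfloor}$ is injective on vectors of weight at most $\eta D$. Fix such a $D$ with $2\cdot4^{-r}\eta^{-2}\le2^{-12}$.

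Take two copies of $\Gamma$, and join $g$ in the first to $\beta g$ in the second for each $\beta\in\mathcal A^r$. Place the bits of $z$ on the edges, and let $Hz$ list the values of $h$ at all vertices. In a *round* on one side, each vertex of that side proposes the vector of weight at most $\eta D$ having the observed value of $h$, or zero if there is none. The proposals are added to $z$.

Suppose $z$ is supported on the edges at a set $X$ of one side, of density at most $4^{-r}$. A round on the other side clears every vertex having at most $\eta D$ edges to $X$. By (2), at most $2^{-12}|X|$ vertices remain uncleared.

Fix a large $q_0$, and let $z_{q_0}=z$ have weight at most $2^{-12q_0}n$. Alternate the sides, writing $z_{q+1}=z_q+f_q$. Then $z_q$ is supported on the edges at no more than $2^{-12q}n$ vertices of one side. Hence $z_L=0$. Moreover $z_q$, $f_q$ and $Hz_q$ are sparse arrays at level $q$, with constants independent of $q_0$.

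Both $f_q$ and $Hz_{q+1}$ are images of $Hz_q$ under local maps. Ascending through the levels, Lemma 3 therefore yields every $f_q$ in tidy form at level $q$. Descending, it yields $z_q=z_{q+1}+f_q$. The total size is $O(n)$ by (3).

It remains to convert between ordinary and tidy form at level $q_0$. Use the assignment in the proof of Lemma 3. Once the open pairs are known, each output bit of either conversion depends on boundedly many bits, so this too costs $O(n)$. □

The check bits are protected by the recursion of Spielman (1996). A code is *systematic* if each codeword begins with the message.

**LEMMA 5.** *For each $\varepsilon>0$ there are $\delta>0$ and, for every $m$, a systematic code for $m$ bits, of length at most $(1+\varepsilon)m$, which circuits of size $O(m)$ encode and decode from any $\delta m$ errors.*

**PROOF.** We first construct, for large $m$, an encoding $B_m$ into at most $Cm$ bits whose decoder turns $t\le\delta_1m$ errors into at most $t/(8C)$. Here $C$ and $\delta_1>0$ are absolute constants.

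Let $r=20$ and $D=d^r$, and choose an admissible $n$ with $m\le nD^2\le2^{11}m$. Index the padded message by $(g,\beta,\beta')\in\Gamma\times\mathcal A^r\times\mathcal A^r$, and copy that bit to the sites $g$, $\beta g$ and $\beta'g$. Each site encodes its $3D^2$ bits by the Hadamard code, which has length $b=2^{3D^2}$ and distance $b/2$. We may take $C=\lceil2^{11}b/D^2\rceil\le2^{12}b/D^2$.

Decode each site to the nearest codeword, and each bit by majority. The sites in error form a set $X$ with $|X|\le4t/b$, which has density at most $2^{-r}$ if $\delta_1$ is small. The number of bits with two specified copies in $X$ is $D^2\langle1_X,P^r1_X\rangle$ or $D^2\langle1_X,P^{2r}1_X\rangle$, and so is at most $2^{1-r}D^2|X|$. The number of wrong bits is thus at most $24\cdot2^{12-r}t/C<t/(8C)$. Both circuits have linear size.

Now put $m'=\lfloor m/(2C)\rfloor$, take $H$ from Lemma 4 with $m'$ outputs, and define

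$$E_m(x)=\bigl(x,\;B_{2m'}E_{m'}(Hx)\bigr),$$

padded to length $2m$. For bounded $m$, simply pad $x$. We claim that $E_m$ corrects $\delta m$ errors if $\delta$ is a small enough constant. Decoding $B_{2m'}$ leaves at most $\delta m/(8C)\le\delta m'$ errors, so $Hx$ is recovered by induction. Comparison with the received version of $x$ gives the image of its error under $H$, and Lemma 4 gives the error. The circuit sizes sum geometrically.

Finally, take $H$ with $\lfloor\varepsilon m/2\rfloor$ outputs and use the code $x\mapsto(x,E(Hx))$, decreasing $\delta$ as necessary. □

## 6. Separation of superimposed messages

If a network is divided into blocks, inference within a block yields an unordered list of $s$ fragments. Neighbouring blocks can usually match their lists, but we need one ordering which is consistent almost everywhere.

A *link* leads from $g$ to $ag$ or to $ga$, where $a\in\mathcal A$. Let $\Sigma$ be a finite group and $\sigma:\Gamma\to\Sigma$ an unknown function. An assignment $\rho$ of elements of $\Sigma$ to the links *fits $\sigma$ outside $X$* if

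$$\rho(g\to g')=\sigma(g)^{-1}\sigma(g')\quad\text{whenever }g,g'\notin X.$$

The use of both left and right links comes from the complexes of Dinur et al. (2022). We use them to shrink $X$, and then pass to a subgroup.

**LEMMA 6.** *There are absolute constants $\delta_0>0$ and $K_0$ with the following property. Suppose $\rho$ fits $\sigma$ outside an unknown set $X$ with $|X|\le\delta_0n$. A fixed circuit of $O(n)$ products, inversions, comparisons and selections in $\Sigma$, and $O(n)$ further gates, computes from $\rho$ a function which equals $\pi\sigma$ at all but $K_0|X|$ sites, for some $\pi\in\Sigma$.*

**PROOF.** The endomorphism $\varphi(v,A)=(2v,A)$ maps $\mathbb G$ onto a subgroup of index 8. Choose $c_0$ so that the elements of $\varphi(\mathcal A)$, and eight left coset representatives, are words of length $c_0$. Let $\Gamma_i$ be the image of $\varphi^i(\mathbb G)$ in $\Gamma$, with words and links defined by $\varphi^i(\mathcal A)$. It is a quotient of $\mathbb G$, so (2) holds in it. Its order is $8^{-\min(i,L)}n$. We shall reduce the problem on $\Gamma_i$ to the problem on $\Gamma_{i+1}$.

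*Paths.* Let $r$ be a constant to be chosen, and put $\delta_0=4^{-r}$. For $\omega=(\alpha,\beta)\in\mathcal A^r\times\mathcal A^r$ write $g^\omega=\alpha g\beta$. Given words $\gamma,\gamma'$ of length $c_0$, put $g'=\gamma g\gamma'$. Join $g^\omega$ to $(g')^{\omega'}$ by the following path, taken one link at a time:

$$\alpha g\beta\to g\beta\to\alpha'\gamma g\beta\to\alpha'\gamma g\to\alpha'\gamma g\gamma'\beta'.\tag{4}$$

If the path avoids $X$, the product of $\rho$ along it is $\sigma(g^\omega)^{-1}\sigma((g')^{\omega'})$.

Let $F(g)$ be the sum over $\gamma,\gamma'$ of the proportion of pairs $(\omega,\omega')$ for which (4) meets $X$. Every point of the path has the form $hg\beta$ with $h$ not involving $\beta$, or $\alpha'\gamma gh$ with $h$ not involving $\alpha'$. Thus $F$ is bounded by a sum of $J=d^{2c_0}(4r+2c_0+1)$ functions, each an average of translates of $P^r1_X$. Put $X^*=\{F>1/20\}$. By (2),

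$$\sum_gF(g)\le J|X|,\qquad|X^*|\le800J^24^{-r}|X|\le|X|/64,\tag{5}$$

where $r$ is fixed so that the last inequality holds.

*Local labellings.* Let $\rho_g(\omega,\omega')$ be the product along (4) when $\gamma$ and $\gamma'$ are trivial. Say that a function $\tau$ *violates* $(\omega,\omega')$ if $\rho_g(\omega,\omega')\ne\tau(\omega)^{-1}\tau(\omega')$. Among the functions $\rho_g(\omega_0,\cdot)$ the circuit selects one, $\tau_g$, with fewest violations.

The function $\omega\mapsto\sigma(g^\omega)$ violates a proportion at most $F(g)$ of the pairs. For some $\omega_0$, the function $\rho_g(\omega_0,\cdot)$ agrees with a left translate of it outside a proportion $F(g)$ of arguments. Hence $\tau_g$ violates a proportion at most $3F(g)$.

It follows that $\sigma(g^\omega)\tau_g(\omega)^{-1}$ takes equal values at $\omega$ and $\omega'$ for a proportion at least $1-4F(g)$ of pairs. Its commonest value $\sigma^*(g)$ therefore satisfies

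$$\sigma(g^\omega)=\sigma^*(g)\tau_g(\omega)\tag{6}$$

for all but a proportion $4F(g)$ of the $\omega$.

*Reduction.* For each $g,\gamma,\gamma'$, multiply the product along (4) by $\tau_g(\omega)$ on the left and by $\tau_{g'}(\omega')^{-1}$ on the right. Let $\rho^*(g\to g')$ be the commonest result. If $g,g'\notin X^*$, then by (6) at least $11/20$ of the results equal $\sigma^*(g)^{-1}\sigma^*(g')$.

In particular, $\rho^*$ supplies data on the links of $\Gamma_{i+1}$ which fit $\sigma^*$ outside $X^*\cap\Gamma_{i+1}$. By (5) this set again has density at most $\delta_0$. After $2L$ reductions the exceptional set is empty, since $64^{-2L}n<1$. The problem is then solved exactly by multiplying along a spanning tree.

*Return.* Suppose inductively that we have an estimate of $\pi\sigma^*$ on $\Gamma_{i+1}$ with at most $K_0|X^*|$ errors. Extend it to $\Gamma_i$ using $\rho^*$ and the coset representatives. The extension $\hat\sigma^*$ has at most $(8K_0+9)|X^*|$ errors.

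At a site $v$, take the commonest value of $\hat\sigma^*(g)\tau_g(\omega)$ over the pairs $(g,\omega)$ with $g^\omega=v$. There is one such pair for each $\omega$. By (5) and (6), the number of sites at which this value differs from $\pi\sigma(v)$ is at most

$$2\{(8K_0+9)/64+4J\}|X|.$$

This is at most $K_0|X|$ if $K_0=12J$, which closes the induction.

The work at stage $i$ is $O(|\Gamma_i|)$, and $\sum_{i\le2L}|\Gamma_i|=O(n)$. □

We next define a class of networks which is preserved by concatenation. Let $\mathcal S$ be a finite set of positive integers, with maximum $\bar s$. A *scheme* for $\mathcal S$ with parameters $(m,\ell,N,\kappa,\xi)$ is a random network with $m$-bit addresses and $N$ sensory nodes, together with a realisation of cost at most $\kappa$. The first circuit must compute (1) for every list of at most $\bar s$ addresses, counting repetitions.

The first $\ell$ bits of an address are its *key*. A fixed family of tuples of distinct keys is designated *regular*, and for each $s\in\mathcal S$ we require the following.

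(a) Independent uniform keys form a regular $s$-tuple with probability at least $1-\xi$.

(b) Any $s$ addresses with regular keys are recovered with probability at least $1-\xi$, over the network and the noise.

In the next lemma each fragment carries the keys of its neighbours in an expander. This device is used by Larsen et al. (2016), and is related to that of Guruswami and Indyk (2004).

**LEMMA 7.** *For $0<\varepsilon<1/4$ there is $\zeta>0$ with the following property. Suppose a scheme for $\mathcal S$ has parameters $(w,\ell,N_0,\kappa,\xi)$, where $2d\ell\le\varepsilon w$. Let $n$ be admissible, and let $m$ be an integer with*

$$(1-3\varepsilon)nw\le m\le(1-2\varepsilon)nw.\tag{7}$$

*Then there is a scheme for $\mathcal S$ with parameters*

$$\bigl(m,\ n\ell,\ nN_0,\ O(n\kappa+n\bar sw\log^32\bar s),\ (2\xi^\zeta)^n\bigr),$$

*where the implied constant depends only on $\varepsilon$.*

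**PROOF.** Encode an address by Lemma 5. Since $(1+\varepsilon)m\le n(w-2d\ell)$, the padded codeword can be divided into $n$ pieces of $w-2d\ell$ bits, one for each site. Arrange that the first $n\ell$ address bits supply the first $\ell$ bits of the pieces, which we call the local keys.

Append to each piece the local keys of its $2d$ neighbours, obtaining a $w$-bit address. The full trace is the concatenation of the traces of these addresses in $n$ independent copies of the given scheme.

Call a tuple of keys regular if its local tuples are irregular at fewer than $\zeta n$ sites. For uniform keys the local tuples are independent, so (a) fails with probability at most $2^n\xi^{\zeta n}$.

Now fix addresses with regular keys, and number them $1,\dots,s$. The decoders at the regular sites fail independently. Except with probability $2^n\xi^{\zeta n}$, there is therefore a set $X$ of at most $2\zeta n$ sites outside which the lists are correct and have distinct local keys. For $g\notin X$, let $\sigma(g)$ send each position in the list at $g$ to the number of the address which produced it. Regard this as a permutation of $1,\dots,\bar s$ fixing the blank positions, which come last.

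Along a link $g\to g'$, match each entry at $g'$ with the entry at $g$ which quotes its local key, leaving blanks fixed. Use the identity if this does not define a permutation. The resulting $\rho$ fits $\sigma$ outside $X$.

If $2\zeta\le\delta_0$, we can reorder the lists by Lemma 6. Each of the $s$ reassembled codewords then has at most

$$2(K_0+1)\zeta nw\le8(K_0+1)\zeta m$$

wrong bits. For small $\zeta$, Lemma 5 corrects them. The value of $s$ is the commonest length of a list.

Matching, reordering and the group operations can all be done by sorting, at cost $O(\bar sw\log^32\bar s)$ each. The codes cost $O(\bar sm)$. □

Condition (7) is easily met. Given $w_1\ge1/\varepsilon$ and $m\ge1344w_1$, choose an admissible $n$ with $w_1\le m/n<2^{11}w_1$, and put $w=\lceil m/((1-2\varepsilon)n)\rceil$. Then (7) holds, and

$$w_1\le w\le2^{13}w_1.\tag{8}$$

## 7. Capacity under fixed excitation

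A scheme with error parameter $\xi$ yields a fixed network with $P_e\le2\xi$. Indeed, independent uniform addresses have regular keys and are recovered with probability at least $1-2\xi$. This event implies that they are distinct, so conditioning on distinctness only increases its probability. Some value of the random network does at least as well as the average.

Since $\binom Ms\ge(M/s)^s$, the rate is at least $R$ if we take

$$m=\left\lceil\frac{RN}{s\log2}+\log_2s\right\rceil.\tag{9}$$

**THEOREM 1.** *Fix a response $p$, an integer $s\ge1$, and $0<R<C_s(\theta)$. There are constants $c,K>0$ such that, for all large $N$, some network with $N$ sensory nodes and rate at least $R$ under $s$-fold excitation has a realisation of cost at most $KN$ with $P_e\le e^{-cN}$.*

**PROOF.** Choose $R_1<C_s(\theta)$ and $0<\varepsilon<1/4$ with $R<(1-3\varepsilon)R_1$. Take $\zeta$ from Lemma 7. Then choose $\xi>0$ with $2\xi^\zeta\le\frac12$, and $\ell$ with $s^22^{-\ell}\le\xi$.

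Declare all tuples of distinct keys regular. By (W), for all $w$ beyond some $w_1$, the Bernoulli network is a scheme for $\{s\}$ with $w$-bit addresses, $\ell$-bit keys, error parameter $\xi$ and

$$N_0=\lceil sw\log2/R_1\rceil$$

nodes. Enlarge the constant $w_1$ so that $2d\ell\le\varepsilon w_1$.

Apply Lemma 7 with (8) and (9). As $w$ is bounded, so is the cost of the inner scheme, and $n$ is of order $N$. The total cost is thus $O(N)$, and $P_e\le2^{1-n}$. By (7), the number of nodes used is at most

$$\frac{sm\log2}{(1-3\varepsilon)R_1}+\frac m{w_1}.$$

This is below $N$ when $w_1$ and $N$ are large. Leave the remaining nodes unconnected. □

## 8. Capacity under growing excitation

Fix $\lambda$ with $C_\infty(\lambda)>0$. Say that *overhead $f(t,m)$ suffices* if, for each $0<R<C_\infty(\lambda)$, there is $\eta\in(0,\frac12)$ with the following property. For every $\mu>0$ there are $c,K>0$ such that, whenever $t\ge K$ and $m\ge K\log t$, the integers in $[(1-\eta)t,(1+\eta)t]$ have a scheme with $m$-bit addresses and

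$$\ell\le\mu m,\qquad N\le\frac{tm\log2}R,\qquad\kappa\le tm\,f(t,m)^K,\qquad\xi\le2^{-cm}.\tag{10}$$

We begin with an expensive scheme. It identifies the keys first and the remaining bits afterwards, as in the signature method of Chen, Chen and Guo (2017).

**LEMMA 8.** *Overhead $2^m$ suffices.*

**PROOF.** We may suppose $\mu$ small. Put $\ell=\lfloor\mu m\rfloor$ and declare all tuples of distinct keys regular. Then (a) fails with probability at most $4t^22^{-\ell}$.

*The keys.* For Poisson $u$, the derivative of $Ep(y|u)$ with respect to the mean is $Ep(y|u+1)-Ep(y|u)$. If this vanished identically for every $y$, the response would not depend on $u$. So there are $y$ and a mean $\lambda'>0$ for which $f_0=Ep(y|u)$ and $f_1=Ep(y|u+1)$ differ.

Give each key $j$ an independent Bernoulli($\lambda'/t$) trace on $N'$ nodes, and form

$$\sum_ka_{jk}\bigl(1\{y_k=y\}-(f_0+f_1)/2\bigr).$$

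The terms are independent, bounded by 1, and of variance at most $\lambda'/t$. For small $\eta$ and large $t$, Poisson approximation shows that their mean has modulus at least $\lambda'|f_1-f_0|/(4t)$, with opposite signs for excited and unexcited keys. By Bernstein's inequality, $N'=O(t\ell)$ nodes make the probability of a wrong sign at most $4^{-\ell}$. The constant does not depend on $\mu$. All keys are then classified correctly except with probability $2^{-\ell}$.

*The addresses.* Take $R<R_1<C_\infty(\lambda)$. Choose $\varepsilon$ and $\eta$ so small that

$$(1+\varepsilon)^3(1+2\eta)R<R_1,\tag{11}$$

and that, for all large $b$, we have $C_{s'}(\lambda/b)>R_1$ whenever $|s'-b|\le2\eta b$. This is possible because, for finite output, mutual information is continuous in the input law under total variation. Take $\delta$ from Lemma 5 and put $\zeta=\delta/18$.

Encode each address by Lemma 5, and cut the codeword into $n=\lceil(1+\varepsilon)m/v\rceil$ pieces of $v$ bits. For each of the $n$ positions provide $\lfloor t/b\rfloor$ compartments. Each compartment is an independent Bernoulli($\lambda/b$) network with $(v_0+v)$-bit addresses and

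$$N_1=\lfloor(1+\varepsilon)(1+2\eta)bv\log2/R_1\rfloor$$

nodes. For every key and position, choose independently a uniform compartment and a uniform $v_0$-bit label. In that compartment, an address uses the trace of its label and piece. It is unconnected to the other compartments for that position.

Once the keys are known, the decoder knows the number of occupants of each compartment and their labels. Consider one excited address and one position. Choose the constants in the following order, so that each of three failures has probability at most $\zeta$ for large $t$.

1. Take $b$ so large that the occupancy is likely to be within $2\eta b$ of $b$, by Chebyshev's inequality.
2. Take $v_0$ so large that the labels of the occupants are then likely to be distinct.
3. Take $v$ so large that maximum likelihood is then likely to succeed, by (W).

Different positions are independent. So at most $6\zeta n$ pieces are lost, except with probability $e^{-\zeta n}$. For large $m$ they contain at most $18\zeta m=\delta m$ bits, which Lemma 5 corrects.

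The total failure probability in (b) is at most $2^{-\ell}+2te^{-\zeta n}$. This and the bound for (a) are at most $2^{-cm}$ when $m\ge K\log t$ with $K$ large. By (11), the number of nodes satisfies (10) if $\mu$ is small. Since $t\le2^m$, all tables and calculations cost $2^{O(m)}$. □

**LEMMA 9.** *Overhead $\log t$ suffices.*

**PROOF.** We improve the overhead from $2^m$ to $t$, then to $m$, and finally to $\log t$.

*From $2^m$ to $t$, and from $m$ to $\log t$.* Choose $R_1<C_\infty(\lambda)$ and $0<\varepsilon<1/4$ with $R\le(1-3\varepsilon)R_1$. Take schemes satisfying (10) at rate $R_1$, with key fraction $\min(\mu/4,\varepsilon/(2d))$. Apply Lemma 7, with $w_1$ in (8) a large constant multiple of $\log t$.

The bounds on key length and number of nodes follow from (7). For large $t$ the error parameter is

$$(2\cdot2^{-c\zeta w})^n\le2^{-c\zeta m/2}.$$

The cost is $O(tm\{f(t,w)^K+\log^3t\})$, where $w=O(\log t)$. This gives both improvements.

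*From $t$ to $m$.* If $t\le m$ there is nothing to prove. Otherwise choose a power of two, $B$, with $m\le t'=t/B<2m$. Let the first $\log_2B$ bits of an address select one of $B$ disjoint groups of nodes. Within each group use the same scheme for $t'$, with tolerance $\eta$ and key fraction $\mu/2$, on the remaining bits. Such a scheme exists when $K$ is large, since at least $m/2$ bits remain and $t'<2m$.

The new key is the group number followed by the old key, and has at most $\mu m$ bits for large $K$. Call a tuple regular if every group receives between $(1-\eta)t'$ and $(1+\eta)t'$ keys, and these form a regular tuple of the old scheme.

For $|s-t|\le\eta t/2$, Chernoff's inequality and a union bound show that (a) and (b) fail with probability at most $3B2^{-c'm}$, for some $c'>0$. As $B\le t\le e^{m/K}$, this is exponentially small in $m$ for large $K$. So the new scheme has tolerance $\eta/2$. It uses at most $tm\log2/R$ nodes.

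To compute (1), generate each address's trace within its group separately, sort by group number with one zero record included for each group, and add. To decode, treat the groups separately and sort the resulting lists into one. Both operations cost $t\,m^{O(1)}$. □

**THEOREM 2.** *Fix a response $p$ and $0<R<C_\infty(\lambda)$. There are constants $s_0,c,K>0$ such that, whenever*

$$s_0\le s\le cN/\log N,$$

*some network with $N$ sensory nodes, address length (9) and rate at least $R$ under $s$-fold excitation has a realisation of cost at most $N(\log s)^K$ with $P_e\le e^{-cN/s}$.*

**PROOF.** Apply Lemma 9 with $t=s$ and a rate $R_1\in(R,C_\infty(\lambda))$. For small $c$, (9) makes $m$ as large a multiple of $\log s$ as is required. It also gives

$$sm\log2\le RN+s\log2s\le R_1N.$$

The assertions now follow from (10) and the first paragraph of Section 7, after adjustment of the constants. □

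At the upper end of this range, $M$ is polynomial in $N$.

## 9. Limits to economy

We close by indicating how far these results could be improved.

*Cost.* A decoder with $P_e\le\frac12$ at rate $R$ must distinguish at least $e^{RN}/2$ patterns, so it needs a number of input bits of order $N$. The order of cost in Theorem 1 is therefore the least possible. We do not know whether the logarithmic factor in Theorem 2 can be removed.

*Rate.* For any network, Fano's inequality gives the familiar bound

$$(1-P_e)\log\binom Ms\le\log2+\sum_kI(u_k;y_k).$$

Each $u_k$ is hypergeometric, and its law is within $s^2/M$ in total variation of a binomial law. For fixed $s$, no reliable rate therefore exceeds $\max_\theta C_s(\theta)$, whatever the cost. By Theorem 1, restriction to linear cost loses no capacity.

*Reliability.* Suppose that $p(\cdot|u)$ is constant for $u\ge u_0$, and that

$$\chi=\min_{u,u'}\sum_y\min\{p(y|u),p(y|u')\}>0.$$

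Take a uniform set of $s+1$ indices, and form two patterns by deleting one or the other of two randomly chosen members. The laws at a node can differ only if it is joined to at most $u_0$ members of the set, including one of those two. The number $Z$ of such nodes has mean at most $2u_0N/(s+1)$. The error probabilities for the two patterns sum to at least $\chi^Z$. By Jensen's inequality, every network with $M>s$ has

$$P_e\ge\tfrac12\chi^{2u_0N/(s+1)}.$$

For such responses, the error exponents in both theorems have the best possible order.

Finally, the economy here comes from computing the traces, and not from making their number small. Whittle's last section considers $M=O(N)$ with $s$ of order $N/\log N$, measuring storage by $s\log M$. In that regime the exact count is $\log\binom Ms\le s\log(eM/s)=o(N)$, so the rate in our sense is zero.
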